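# A short proof of the bound on quantum advantage in average-case prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Kueng and Preskill proved that coherent access to a quantum process is of limited help for predicting its outcomes on average. If a quantum machine learning (ML) model reaches mean squared error $\epsilon$ with $N_{\rm Q}$ queries to a process with $m$ output qubits, then a classical ML model reaches error $\mathcal O(\epsilon)$ with $\mathcal O(mN_{\rm Q}/\epsilon)$ queries. We give an elementary, self-contained proof of this theorem in about one page. The classical model simulates the quantum model many times, answering every query with pure noise, and keeps the simulated output that best fits its own data. The proof needs no packing net, communication protocol or entropy inequality. It gives explicit constants and applies even to quantum models that succeed with exponentially small probability.

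## I. INTRODUCTION

A quantum computer connected to an experiment can feed it entangled inputs and process the outputs of many runs together. A conventional laboratory measures after every run and keeps only a classical record. A basic question in quantum machine learning is how many runs the first approach can save.

Huang, Kueng and Preskill [1] answered this question for the task of predicting

$$f_{\mathcal E}(x)=\operatorname{tr}\big(O\,\mathcal E(|x\rangle\langle x|)\big) \tag{1}$$

with small average error. Here $x$ is a classical input, $O$ is a known observable, and $\mathcal E$ is an unknown completely positive and trace preserving (CPTP) map. They showed that the saving is at most a factor $\mathcal O(m/\epsilon)$, and that this factor can be attained.

Their proof compares both kinds of learner with a third object, a maximal packing net of the possible maps. A quantum learner is turned into a decoder for messages indexed by the net. Holevo's theorem, together with a query-by-query bound on the Holevo information, then limits the size of the net. Finally, a statistical analysis shows that least squares over the net predicts well.

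Here we construct the classical learner directly from the quantum learner. Replacing the answer to a query by noise is the same as applying a random Pauli operator to the true answer, and that Pauli operator is sometimes the identity. A quantum learner that sees only noise therefore still outputs an accurate function with probability at least of order $4^{-mN_{\rm Q}}$. Repeating this simulation costs no queries and yields a list of about $4^{mN_{\rm Q}}$ functions that contains an accurate one. Selecting from the list takes a number of experiments logarithmic in its length.

The ingredients are familiar. In particular, the idea of building a list by running a learner on dummy data appears in work of Beimel, Nissim and Stemmer on private learning [2]. Our contribution is the observation that the Pauli twirl makes this idea work for arbitrary coherent learners and gives the full theorem. Appendix A discusses earlier work.

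## II. MACHINE LEARNING SETTINGS

We use the settings of Ref. [1]. The map $\mathcal E$ takes $n$ qubits to $m$ qubits and lies in a set $\mathcal F$. Inputs are strings $x\in\{0,1\}^n$. We assume $\|O\|\le1$, so $|f_{\mathcal E}(x)|\le 1$. Only queries to $\mathcal E$ are counted, and all other computation is free.

*a. Restricted classical ML:* In each query, the model chooses an input $x_i$ and measures $O$ on $\mathcal E(|x_i\rangle\langle x_i|)$. The outcome $o_i$ satisfies

$$|o_i|\le1,\qquad \mathbb E[o_i\mid x_i]=f_{\mathcal E}(x_i). \tag{2}$$

After $N_{\rm C}$ queries, a randomized classical algorithm turns the pairs $(x_i,o_i)$ into a function $h_{\rm C}$. This is a special case of the classical setting with arbitrary measurements, so an upper bound here holds there too.

*b. Quantum ML:* The model has a memory of any size, an initial state $\rho_0$, and known CPTP maps $\mathcal C_1,\dots,\mathcal C_{N_{\rm Q}}$. It prepares

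$$\rho_{\mathcal E}=\mathcal C_{N_{\rm Q}}\circ(\mathcal E\otimes\mathcal I)\circ\cdots\circ\mathcal C_1\circ(\mathcal E\otimes\mathcal I)(\rho_0). \tag{3}$$

It then extracts the predictions $h_{\rm Q}(x)$ from $\rho_{\mathcal E}$ without further queries. In whatever order the inputs are presented, this prediction phase is a measurement that does not depend on $\mathcal E$ and whose outcome is the function $h_{\rm Q}$. We allow any such measurement. We may assume that $h_{\rm Q}$ takes values in $[-1,1]$, since clipping a prediction to this interval cannot increase its error.

## III. AVERAGE-CASE PREDICTION ERROR

Given an input distribution $\mathcal D$ and the true map $\mathcal E$, write

$$\operatorname{err}(h)=\mathbb E_{x\sim\mathcal D}\,|h(x)-f_{\mathcal E}(x)|^2 . \tag{4}$$

The following is Theorem 1 of Ref. [1], with the constants and probabilities made explicit.

**Theorem 1.** *Let $\mathcal D$, $O$ and $\mathcal F$ be arbitrary as above, and let $\epsilon>0$ and $p,\delta\in(0,1]$. Assume that a quantum ML model with $N_{\rm Q}$ queries achieves $\operatorname{err}(h_{\rm Q})\le\epsilon$ with probability at least $p$, for every $\mathcal E\in\mathcal F$. Then a restricted classical ML model with*

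$$N_{\rm C}=\left\lceil\frac{128}{\epsilon}\left(mN_{\rm Q}\ln4+\ln\frac{4}{p\,\delta^2}\right)\right\rceil \tag{5}$$

*queries achieves $\operatorname{err}(h_{\rm C})\le4\epsilon$ with probability at least $1-\delta$, for every $\mathcal E\in\mathcal F$.*

For constant $p$ and $\delta$, Eq. (5) gives $N_{\rm C}=\mathcal O(mN_{\rm Q}/\epsilon)$. (In the degenerate cases $\epsilon\ge1$ and $mN_{\rm Q}=0$, no queries are needed to match the quantum model: output zero or simulate the model, respectively.)

To define the classical model, let $\Delta(A)=\operatorname{tr}(A)\,I/2^m$ be the map that discards its input and returns $m$ maximally mixed qubits. It need not belong to $\mathcal F$. A *dry run* is an execution of the quantum model, including its prediction phase, with $\Delta$ in place of $\mathcal E$. Let $\mu$ be the distribution of the function that a dry run outputs. The description of the quantum model determines $\mu$, so a randomized classical algorithm can sample from it without any queries.

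Set $q=p\,4^{-mN_{\rm Q}}$ and $K=\lceil q^{-1}\ln(2/\delta)\rceil$. The classical model proceeds as follows.

1. Draw $K$ candidate functions independently from $\mu$.
2. Draw $x_1,\dots,x_{N_{\rm C}}$ independently from $\mathcal D$, and query each to obtain $o_1,\dots,o_{N_{\rm C}}$.
3. Output a candidate $h_{\rm C}$ that minimizes $L(h)=\sum_{i=1}^{N_{\rm C}}(h(x_i)-o_i)^2$.

We analyze this model with one quantum lemma and one statistical lemma. The first says that anything a real run can do, a dry run does with a probability that is not too small.

**Lemma 1.** *For every CPTP map $\mathcal E$ from $n$ to $m$ qubits and every measurable set $G$ of functions,*

$$\mu(G)\ge4^{-mN_{\rm Q}}\,\Pr[\,h_{\rm Q}\in G\text{ when the model queries }\mathcal E\,]. \tag{6}$$

*Proof.* Every $2\times2$ matrix $A$ satisfies $\frac14(A+XAX+YAY+ZAZ)=\operatorname{tr}(A)\,I/2$, as one checks on the Pauli basis $I,X,Y,Z$. Apply this to each output qubit of $\mathcal E$. Since $\mathcal E$ preserves the trace,

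$$\Delta(\cdot)=4^{-m}\sum_{P\in\{I,X,Y,Z\}^{\otimes m}}P\,\mathcal E(\cdot)\,P. \tag{7}$$

This is an identity of linear maps, so it remains true after tensoring with $\mathcal I$ and can be substituted for each query in Eq. (3). Thus $\mu$ is also the output distribution when the model queries $\mathcal E$ and an independent, uniformly random Pauli operator is applied to each answer. With probability $4^{-mN_{\rm Q}}$, all these operators are the identity. Conditioned on that event, the model runs undisturbed on $\mathcal E$. $\square$

The second lemma says that an inaccurate function rarely fits the data as well as an accurate one.

**Lemma 2.** *For any fixed $g,h:\{0,1\}^n\to[-1,1]$, the data from step 2 satisfy*

$$\Pr[L(h)\le L(g)]\le\exp\left(-\frac{N_{\rm C}}{128}\big(\operatorname{err}(h)-3\operatorname{err}(g)\big)\right). \tag{8}$$

*Proof.* Put $a=\operatorname{err}(h)$ and $b=\operatorname{err}(g)$. For a single data point $(x,o)$, let

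$$W=(g(x)-o)^2-(h(x)-o)^2=\big(g(x)-h(x)\big)\big(g(x)+h(x)-2o\big).$$

Since $W$ is affine in $o$, Eq. (2) lets us replace $o$ by $f_{\mathcal E}(x)$ when computing its mean. Hence $\mathbb E W=b-a$. The first expression for $W$ shows that $|W|\le4$. The second, together with $(u-v)^2\le2u^2+2v^2$, shows that

$$\mathbb E W^2\le16\,\mathbb E\big(g(x)-h(x)\big)^2\le32(a+b).$$

Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain

$$\mathbb E\,e^{W/64}\le1+\frac{b-a}{64}+\frac{a+b}{128}=1-\frac{a-3b}{128}\le e^{-(a-3b)/128}. \tag{9}$$

The difference $L(g)-L(h)$ is a sum of $N_{\rm C}$ independent copies of $W$. By Markov's inequality, it is nonnegative with probability at most $(\mathbb E\,e^{W/64})^{N_{\rm C}}$. $\square$

*Proof of Theorem 1.* Fix $\mathcal E\in\mathcal F$. By Lemma 1, each candidate has error at most $\epsilon$ with probability at least $q$. The probability that none does is at most $(1-q)^K\le e^{-qK}\le\delta/2$.

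Now condition on a list that contains a candidate $g$ with $\operatorname{err}(g)\le\epsilon$. The data are independent of the list. If $\operatorname{err}(h_{\rm C})>4\epsilon$, then some candidate $h$ with $\operatorname{err}(h)>4\epsilon$ satisfies $L(h)\le L(g)$. By Lemma 2 and a union bound, this has probability at most

$$K\,e^{-N_{\rm C}\epsilon/128}\le\frac{2}{q\delta}\cdot\frac{q\delta^2}{4}=\frac\delta2 .$$

Here we used $K\le q^{-1}(1+\ln(2/\delta))\le2/(q\delta)$ and Eq. (5). The two failure probabilities sum to at most $\delta$. $\square$

## IV. FURTHER CONSEQUENCES

The proof is now complete. It also gives the following statements, of which the last two are verified in Appendix B.

*a. Rarely successful quantum models:* The success probability $p$ enters Eq. (5) only through an additive logarithm. The bound $N_{\rm C}=\mathcal O(mN_{\rm Q}/\epsilon)$ therefore persists when $p$ and $\delta$ are as small as $2^{-\mathcal O(mN_{\rm Q})}$.

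*b. No description of $\mathcal F$ or $\mathcal D$:* Constructing a packing net requires both the set of maps and the input distribution. The model above uses only dry runs and samples. It succeeds on every pair $(\mathcal E,\mathcal D)$ for which the quantum model meets its guarantee.

*c. The packing bound:* Suppose that $\mathcal F$ contains $M$ maps whose functions $f_{\mathcal E}$ have pairwise mean squared distance greater than $4\epsilon$. Then the quantum model in Theorem 1 must satisfy

$$2mN_{\rm Q}\ge\log_2(pM). \tag{10}$$

This recovers the intermediate lower bound $N_{\rm Q}=\Omega(\log(M)/m)$ of Ref. [1].

*d. Predictions from the original class:* The classical model of Ref. [1] outputs a function $f_{\mathcal E'}$ with $\mathcal E'\in\mathcal F$. Given $\mathcal F$ and $\mathcal D$, ours can do so as well, with the same queries and error at most $16\epsilon$.

## V. CONCLUSION AND OUTLOOK

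The relation $N_{\rm C}=\mathcal O(mN_{\rm Q}/\epsilon)$ follows from two facts. Access to the true process can make an output of the learner at most $4^m$ times more likely per query than it would be on pure noise. And $\mathcal O(\log(K)/\epsilon)$ ordinary measurements suffice to select a good function from $K$ candidates when one of them has error at most $\epsilon$. The matching example in Ref. [1] shows that, in general, combining these facts loses only a constant factor.

Like the original theorem, this argument concerns queries only, and its list of candidates is exponentially long. It would be interesting to identify quantum models for which $\mu$ has enough structure that a well-fitting candidate can be found efficiently.

## Appendix A: Related works

The works below are cited for credit and comparison. The proof in Sec. III does not invoke any of their results.

*a. The original proof:* The theorem, its tightness, and the use of least squares on random inputs are due to Huang, Kueng and Preskill [1]. Limits on quantum advantage for Boolean functions were known earlier [3, 4]. We know of no previous proof of Theorem 1 other than that of Ref. [1]. The two arguments compare as follows.

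| Step | Ref. [1] | This proof |
|---|---|---|
| Candidates | Maximal packing net of $\mathcal F$, which is also a cover | Independent dry runs |
| Link to the quantum model | Decoding protocol, mutual information lower bound, Holevo's theorem | The candidates are the model's own outputs |
| Effect of the queries | Data processing and entropy inequalities for the Holevo information | The Pauli identity (7) |
| Selection | Statistical analysis of least squares over the net | The moment bound (9) and a union bound |

*b. Private learning:* The closest precedent for our construction is Ref. [2], Lemmas 3.12 and 3.15. There, a differentially private learner is run exponentially many times on an all-zero database. Privacy guarantees that the resulting list is likely to contain a good hypothesis, and real data are then used to select one. We follow the same plan, with Lemma 1 in the role of the privacy guarantee. Lemma 1 holds for every quantum learner, so no assumption like privacy is needed.

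*c. Replacing quantum data by noise:* Eq. (7) is the standard Pauli twirl, also known as the quantum one-time pad [5]. Substituting the maximally mixed state for an unknown state, at an exponential cost in success probability, is an established technique for quantum advice and quantum witnesses [6, 7].

*d. Identification bounds without entropy:* Nayak and Salzman [8] showed by linear algebra that sending $k$ qubits identifies one of $2^\ell$ equally likely messages with probability at most $4^k/2^\ell$, even with entanglement and interaction. Nakahira and Kato [9] bound the factor by which each query can raise the success probability in channel discrimination. Eq. (10) is a bound of this known type. Such results could replace the Holevo argument in Ref. [1], but the resulting proof would still need the net, the reduction from learning to identification, and a proof of the identification bound. Sampling from $\mu$ avoids all three.

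*e. Least squares:* Lemma 2 is a form of the standard Bernstein-type argument for squared loss, in which the errors of two functions control the second moment of their loss difference [10, 11]. See Ref. [12] for a general account. We claim no novelty for this technique.

## Appendix B: Proofs of the further consequences

Write $\|u\|_{\mathcal D}=(\mathbb E_{x\sim\mathcal D}\,u(x)^2)^{1/2}$.

*a. The packing bound:* Let $\mathcal E_1,\dots,\mathcal E_M$ be the given maps, and put $G_s=\{h:\|h-f_{\mathcal E_s}\|_{\mathcal D}\le\sqrt\epsilon\}$. These sets are disjoint by the triangle inequality. Lemma 1 gives $\mu(G_s)\ge p\,4^{-mN_{\rm Q}}$ for each $s$. Summing over $s$ yields $1\ge Mp\,4^{-mN_{\rm Q}}$, which is Eq. (10).

*b. Predictions from the original class:* After computing $h_{\rm C}$, output any $f_{\mathcal E'}$ with $\mathcal E'\in\mathcal F$ and $\|f_{\mathcal E'}-h_{\rm C}\|_{\mathcal D}\le2\sqrt\epsilon$. If there is none, choose $\mathcal E'\in\mathcal F$ arbitrarily. Whenever $\operatorname{err}(h_{\rm C})\le4\epsilon$, the true map qualifies, so a choice exists. Every qualifying choice then satisfies $\|f_{\mathcal E'}-f_{\mathcal E}\|_{\mathcal D}\le4\sqrt\epsilon$, that is, $\operatorname{err}(f_{\mathcal E'})\le16\epsilon$.
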